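# Estimations of Extreme CoVaR and CoES at a Nearly Parametric Rate under Volatility Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extreme CoVaR and CoES are usually estimated by treating losses as independent draws and extrapolating from a model for the joint tail. We show that the volatility clustering which this approach sets aside permits much greater accuracy. For a bivariate GARCH(1,1) process with unknown innovation law, we shuffle the fitted residuals, pass them through the fitted recursion and read off the risk measures. No tail model or threshold is chosen. Under a moment condition, the estimators at tail level $p$ are asymptotically normal with relative error of order $\log(1/p)/\sqrt n$, whenever this quantity tends to zero. The result covers positive and negative association. For CoVaR, neither the rate nor the range of levels can be improved. Given only independent draws from the same stationary law, the worst-case error of every estimator is larger by a power of $n$.

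## 1 Introduction

A regulator who asks how much a firm can lose while the market is in distress is asking about events that the historical record rarely contains. Let $X$ be the loss of the firm and $Y$ the loss of the system, and let $\mathrm{VaR}(p)$ be the $(1-p)$-quantile of $Y$. Following Girardi and Ergün (2013), define $\mathrm{CoVaR}(p)$ by
$$P\big(X>\mathrm{CoVaR}(p),\ Y>\mathrm{VaR}(p)\big)=p^2. \tag{1.1}$$
Let $\mathrm{CoES}(p)$ be the conditional mean of $X$ on this event. Once $p\ll n^{-1/2}$, a sample of size $n$ is unlikely to contain the event at all.

Existing estimators therefore extrapolate. Nolde, Zhou and Zhou (2022) do so under asymptotic dependence. Asymptotic independence is graded by the coefficient $\eta$ of Ledford and Tawn (1996). In that setting Zhong (2026) extrapolates with the exponent $\gamma_1(3-1/\eta)$, where $\gamma_1$ is the extreme value index of $X$, and Wang, Liu and Li (2026) fit a parametric tail function. Both papers assume independent observations, $\eta>1/2$, second-order conditions, and a tail function that is linear near an axis. Both use three intermediate sequences, and their rates fall short of $n^{-1/2}$ by a power of $n$. Zhong leaves the case $\eta<1/2$ open.

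Zhong applies the method to raw stock returns. These show strong volatility clustering, and weekly sampling is used to weaken it. The present paper uses the clustering instead. In a GARCH process an extreme loss is built from a long run of ordinary shocks, and the law of an ordinary shock can be learned from the whole sample. Our assumption is thus of a different kind from those above: we specify the volatility recursion and impose no model on the joint tail. We obtain three results.

1. A residual-shuffling estimator of CoVaR and CoES is asymptotically normal at the rate $\log(1/p)/\sqrt n$. This covers $p=1/n$, and even $p=\exp(-n^{0.49})$. With fewer moments, as for any Student innovation law, a polynomial rate remains.
2. No estimator of CoVaR has a better rate, and none is locally uniformly consistent unless $\log(1/p)=o(\sqrt n)$.
3. The rate cannot be attained from independent draws of the stationary law, even if the GARCH parameters are known.

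Several ingredients have precedents. The estimator is a version, without replacement, of filtered historical simulation (Barone-Adesi, Giannopoulos and Vosper, 1999). Frees (1986) reused a sample in this way for ruin probabilities. Schick and Wefelmeyer (2004) estimated stationary laws of linear processes by U-statistics of growing order. Those results concern fixed events, whereas we need relative accuracy for probabilities far below $1/n$. Berkes, Horváth and Kokoszka (2003) estimated the tail index of a univariate GARCH process from its residuals. An exponent alone, however, does not determine a quantile up to a factor $1+o(1)$.

On the probabilistic side, Mentemeier and Wintenberger (2022) found that diagonal recursions can be asymptotically independent. Damek and Mentemeier (2025) obtained exact joint tails in one regime, and Dębicki, Ji and Rolski (2020) described the corresponding regimes for Brownian suprema. We need only logarithmic asymptotics, together with a conditioning principle in the spirit of Csiszár (1984). Our use of contiguity for residuals follows the tradition of Drost and Klaassen (1997).

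Section 2 presents the model, the estimators and the results, and Section 3 concludes. The Supplementary Material below contains all proofs.

## 2 Methodologies

Products and inequalities of vectors act coordinatewise. Let $\mathbf 1=(1,1)$, and let $e_1,e_2$ be the unit vectors. The losses $R_s=(X_s,Y_s)$ form the stationary solution of
$$R_{i,s}=\sigma_{i,s}Z_{i,s},\qquad \sigma_{i,s}^2=\omega_i+\alpha_iR_{i,s-1}^2+\beta_i\sigma_{i,s-1}^2,\qquad i=1,2. \tag{2.1}$$
The pairs $Z_s$ are independent copies of a vector $Z$ with unknown density $f$ (Bollerslev, 1990). The risk measures refer to the stationary law of $R_s$.

Write $\zeta=(\omega_i,\alpha_i,\beta_i)_{i=1,2}$, and put
$$a_i(z)=(\beta_i+\alpha_iz_i^2)^{1/2},\qquad a^\theta=a_1^{\theta_1}a_2^{\theta_2},\qquad \Lambda(\theta)=\log E\,a(Z)^\theta,$$
$$\kappa^*=\sup\{\theta_1+\theta_2:\ \theta\ge0,\ \Lambda(\theta)\le0\}.$$
For $w\in\mathbb R^2$, let $f_w$ be the density of $e^wZ$.

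**Assumption 2.1.**

(a) All six parameters are positive, and $E\log a_i(Z)<0$ for $i=1,2$.

(b) The density $f$ is positive and twice continuously differentiable. For some $\delta>0$ and $\nu>\kappa^*$,
$$\int(1+|z|)^\nu\,\bar f(z)\,\bar\ell(z)\,dz<\infty,$$
where $\bar f=\sup_{|w|\le\delta}f_w$ and $\bar\ell=1+\sup_{|w|\le\delta}\big(|\nabla_w\log f_w|^2+|\nabla_w^2\log f_w|\big)$.

(c) An estimator $\hat\zeta$ with $\sqrt n(\hat\zeta-\zeta)=O_P(1)$ is available.

(d) The level $p=p_n$ satisfies $p\le n^{-c}$ for some $c>0$. We write $t=\log(1/p)$.

Condition (b) asks for a moment of order $\nu$ and for smoothness under rescaling. A nonsingular Gaussian law satisfies it for every $\nu$. A bivariate Student law satisfies it for every $\nu$ between $\kappa^*$ and its degrees of freedom. That interval is never empty, because $\{\theta\ge0:\Lambda(\theta)\le0\}$ is compact and $\Lambda$ is finite on it.

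Under (a) and (b), $\Lambda$ is smooth and strictly convex near this compact set. Let $\kappa_i>0$ solve $\Lambda(\kappa_ie_i)=0$, and put $\kappa=(\kappa_1,\kappa_2)$ and $\mu_i=\partial_i\Lambda(\kappa_ie_i)>0$. For $x>0$ define $h(x)$ as follows.

* If $\Lambda(\kappa)\ge0$, let $h(x)=\max\{\langle\theta,x\rangle:0\le\theta\le\kappa,\ \Lambda(\theta)\le0\}$. The maximizer is unique, and we denote it by $\theta^{(1)}=\theta^{(2)}$.
* If $\Lambda(\kappa)<0$, let $\theta^{(1)}=(\kappa_1,\kappa_2')$ and $\theta^{(2)}=(\kappa_1',\kappa_2)$ be the zeros of $\Lambda$ with $\kappa_i'>\kappa_i$. Let $h(x)=\min_j\langle\theta^{(j)},x\rangle$.

**Proposition 2.1.** Suppose that Assumption 2.1 (a) and (b) hold, and let $x>0$.

(i) As $t\to\infty$,
$$t^{-1}\log P(X>e^{tx_1},Y>e^{tx_2})\to-h(x),\qquad t^{-1}\log P(Y>e^{tx_2})\to-\kappa_2x_2.$$

(ii) Let $\theta\in\{\theta^{(1)},\theta^{(2)}\}$ attain $h(x)$. There are an index $j$ and numbers $\Delta>0$ and $\Delta'\ge0$, with $\Delta'=0$ unless $\theta_j=\kappa_j$, such that
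$$x\le\Delta\nabla\Lambda(\theta)+\Delta'\mu_je_j,\quad\text{with equality in each coordinate where }\theta_i>0. \tag{2.2}$$
The function $\varphi=\Delta(a^\theta-1)+\Delta'(a_j^{\kappa_j}-1)$ depends only on $x$ and $\theta$.

(iii) The equation $h(\chi,1/\kappa_2)=2$ has a unique root $\chi>0$, and $\log\mathrm{CoVaR}(p)\sim\chi\log(1/p)$.

From now on, $\theta$ and $\varphi$ refer to $x=(\chi,1/\kappa_2)$ unless stated otherwise. We have $\theta_1>0$, since otherwise $h(x)\le1$.

**Assumption 2.2.** If $\Lambda(\kappa)<0$, then $\langle\theta^{(1)},x\rangle\ne\langle\theta^{(2)},x\rangle$ at $x=(\chi,1/\kappa_2)$.

This excludes one exact tie, and only under negative association.

**Remark 2.1.** On the logarithmic scale, $1/\eta=h(1/\kappa_1,1/\kappa_2)>1$, and $\eta-1/2$ has the sign of $\Lambda(\kappa)$. If $\eta>1/2$, then $\chi>1/\kappa_1=\gamma_1$ and
$$2\le1/\eta+\theta_1(\chi-\gamma_1)\le1/\eta+\kappa_1\chi-1.$$
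Hence $\chi\ge\gamma_1(3-1/\eta)$. Equality requires the maximizer at $(1/\kappa_1,1/\kappa_2)$ to have first coordinate $\kappa_1$. By symmetry, this fails in every exchangeable model with $\eta>1/2$. In such models, extrapolation with the exponent $\gamma_1(3-1/\eta)$ understates CoVaR by a power of $p$.

### 2.1 Estimations based on shuffled residuals

We observe $R_s$ for $-n_0<s\le n$, where the first $n_0=\lceil(\log n)^2\rceil$ values serve to start the filter. Run the volatility recursion with $\hat\zeta$ from any fixed initial value. Form the residual pairs $\hat Z_s=R_s/\hat\sigma_s$ for $1\le s\le n$.

Let $(Z_0^*,\dots,Z_{n-1}^*)$ be a uniformly random ordering of these pairs, and set
$$\sigma_i^{*2}=\hat\omega_i\sum_{k=0}^{n-1}\prod_{l=1}^k\big(\hat\beta_i+\hat\alpha_iZ_{i,l}^{*2}\big),\qquad (X^*,Y^*)=\sigma^*Z_0^*.$$
This is the last loss produced by feeding the shuffled residuals into the fitted recursion. With $P^*$ and $E^*$ denoting the average over orderings, define
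$$\widehat{\mathrm{VaR}}=\inf\{v:P^*(Y^*>v)\le p\},$$
$$\widehat{\mathrm{CoVaR}}=\inf\{c:P^*(X^*>c,\ Y^*>\widehat{\mathrm{VaR}})\le p^2\},$$
$$\widehat{\mathrm{CoES}}=\widehat{\mathrm{CoVaR}}+p^{-2}E^*\big[(X^*-\widehat{\mathrm{CoVaR}})_+;\ Y^*>\widehat{\mathrm{VaR}}\big].$$
None of $\eta$, $\theta$ or $\kappa$ enters these estimators.

To describe their errors, let $\ell=\nabla_w\log f_w|_{w=0}$ be the scale score. Define the filter with infinite past by
$$\sigma_{i,s}^2(\zeta')=\frac{\omega_i'}{1-\beta_i'}+\alpha_i'\sum_{k\ge0}\beta_i'^{\,k}R_{i,s-1-k}^2, \tag{2.3}$$
and let $\bar D$ be the $2\times6$ matrix $E[\partial_\zeta\log\sigma_s(\zeta)]$. Put
$$\varphi_0=\frac{a_2^{\kappa_2}-1}{\kappa_2\mu_2},\qquad \Psi=\frac1{\theta_1}\Big(\varphi-\frac{\theta_2}{\kappa_2}\varphi_0\Big).$$
For $g\in\{\varphi_0,\varphi,\Psi\}$, define
$$\Xi_n(g)=\frac1{\sqrt n}\sum_{s=1}^ng(Z_s)+\Big\langle E[\partial_\zeta g(Z)]-\bar D^\top E[g(Z)\ell(Z)],\ \sqrt n(\hat\zeta-\zeta)\Big\rangle.$$
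Here $\partial_\zeta$ acts on $a$ only, with exponents and coefficients held fixed.

**Theorem 2.1.** Suppose that Assumptions 2.1 and 2.2 hold with $\nu>2\kappa^*$, and that $t=o(\sqrt n)$. Then
$$\frac{\sqrt n}{\log(1/p)}\left(\frac{\widehat{\mathrm{CoVaR}}}{\mathrm{CoVaR}(p)}-1\right)=\Xi_n(\Psi)+o_P(1). \tag{2.4}$$
If $\min(\theta_1,\kappa_1)>1$, the same expansion holds for $\widehat{\mathrm{CoES}}/\mathrm{CoES}(p)$.

If moreover $EZ_{i,s}^2=1$, $EZ_{i,s}^4<\infty$, and $\hat\zeta$ is the Gaussian quasi-likelihood estimator computed equation by equation, then $\Xi_n(\Psi)\xrightarrow{d}N(0,v^2)$. We have $v^2>0$ whenever $\theta\ne(2,0)$.

**Remark 2.2.** For the quasi-likelihood estimator, confidence intervals need no estimate of $v^2$. Split the record into a fixed number $B\ge2$ of equal consecutive blocks, and compute $\log\widehat{\mathrm{CoVaR}}$ on each. The leading terms in (2.4) are martingale sums over disjoint blocks, so they are asymptotically independent normal variables. When $v^2>0$, the usual Student interval with $B-1$ degrees of freedom therefore has asymptotically exact coverage. See Ibragimov and Müller (2010) for this device.

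Fewer moments slow the estimators down, but the rate remains polynomial.

**Theorem 2.2.** Suppose that Assumptions 2.1 and 2.2 hold. Let $1<r<2$ satisfy $r\kappa^*<\nu$, and suppose that $t=o(n^{1-1/r})$. Then
$$\widehat{\mathrm{CoVaR}}/\mathrm{CoVaR}(p)-1=o_P\big(t\,n^{1/r-1}\big).$$
The same holds for CoES if $\min(\theta_1,\kappa_1)>1$.

### 2.2 Limits on the rate of estimation

**Theorem 2.3.** Suppose that Assumption 2.1 (a), (b), (d) and Assumption 2.2 hold. There are $c>0$ and parameters $\zeta_n=\zeta+O(n^{-1/2})$ such that every sequence of positive estimators $\tilde c_n$ satisfies
$$\liminf_{n\to\infty}\ \max_{\zeta'\in\{\zeta,\zeta_n\}}P_{\zeta'}\left(\Big|\log\frac{\tilde c_n}{\mathrm{CoVaR}_{\zeta'}(p)}\Big|>c\min\Big\{1,\frac t{\sqrt n}\Big\}\right)>0.$$
This holds even if $f$ is known.

Thus both the rate and the range of levels in Theorem 2.1 are sharp. The last result shows that the rate comes from the serial dependence.

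**Theorem 2.4.** Suppose that Assumption 2.1 (a) holds, that $\zeta$ is known, and that $p=1/n$. Let the coordinates of $Z$ be independent scaled Student variables with $\nu_0>2\kappa^*$ degrees of freedom. There are densities $f_n$, with $\sup|f_n/f-1|\to0$, having the following properties.

(i) Samples of $n$ independent draws from the stationary laws under $f$ and $f_n$ have total variation distance tending to zero.

(ii) The two values of $\log\mathrm{CoVaR}(p)$ differ by at least $c\,n^{-1/2+\kappa_1/(8\nu_0)}$ for some $c>0$.

(iii) From one path of (2.1), $\widehat{\mathrm{CoVaR}}$ with $\hat\zeta=\zeta$ has relative error $O_P(\log n/\sqrt n)$ under both $f$ and $f_n$.

## 3 Conclusion

Under GARCH(1,1) dynamics, extreme CoVaR and CoES can be estimated at a nearly parametric rate without a tail model, for either sign of association. Replacing the time series by independent draws costs a power of $n$ in the worst case. The results rely on the recursion (2.1) being correctly specified, and they treat the average over orderings as computed exactly. Dynamic correlations and finite-sample performance are not studied here.

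## Supplementary Material

### S.1 Notation and basic bounds

In Sections S.1–S.3, $Z_0,Z_1,\dots$ are independent copies of $Z$. Put
$$\xi=\log a,\qquad S_k=\sum_{l=1}^k\xi(Z_l),\qquad \sigma_{(m)}^2=\omega\sum_{k=0}^me^{2S_k},\qquad\sigma=\sigma_{(\infty)}.$$
Then $\sigma Z_0$ has the stationary law. Let $K$ be one of the kernels
$$K_0(u)=1(u_2>1),\qquad K_1(u)=1(u>\mathbf 1),\qquad K_2(u)=(u_1-1)_+1(u_2>1).$$
Each kernel is nondecreasing, and $K(e^wu)$ is nondecreasing in $w$. Write
$$U=e^{-x}\sigma_{(m)}Z_0,\qquad \Pi_m(x)=EK(U),\qquad\Pi=\Pi_\infty.$$

For $K_0$ the first coordinate is ignored throughout. In that case we take $\theta^{(1)}=\theta^{(2)}=\theta=\kappa_2e_2$, $h(x)=\kappa_2x_2$, $\Delta=x_2/\mu_2$ and $\Delta'=0$. The kernel $K_2$ is used only in the direction $(\chi,1/\kappa_2)$, and only when $\min(\theta_1,\kappa_1)>1$.

Fix $r\in(1,2]$ and $\lambda$ with $\kappa^*<\lambda<\nu/r$. Let $\psi(z)=C(1+|z|)^\lambda$ with $C$ large, so that $\psi\in L^r(f)$. The constants $c,C$ may change from line to line.

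The first bound below is the key one. It says that fixing any set of shocks changes a tail probability by a factor that does not depend on how small that probability is.

**Lemma S.1.** The following bounds hold uniformly in $m$, in $x\ge0$, and in parameters near $\zeta$. For every $J\subset\{0,\dots,m\}$,
$$E[K(U)\mid Z_k=z_k,\ k\in J]\le\Pi(x)\prod_{k\in J}\psi(z_k). \tag{S.1}$$
Moreover,
$$0\le\Pi(x)-\Pi_m(x)\le Ce^{-cm}. \tag{S.2}$$
If $w$ is a function of $Z_1,\dots,Z_m$ with $|w|\le\varepsilon\le\delta$, then
$$EK(e^wU)=\Pi_m(x)+E[K(U)\langle\ell(Z_0),w\rangle]+O(\varepsilon^2)\Pi(x). \tag{S.3}$$

*Proof.* Let $\theta^*$ attain $\kappa^*$. The Kuhn–Tucker conditions give $\Lambda(\theta^*)=0$ and $\mathbf 1\le\Delta^*\nabla\Lambda(\theta^*)$ for some $\Delta^*>0$, with equality where $\theta_i^*>0$.

Change the innovation density to $a^{\theta^*}f$, and apply the law of large numbers to $S_N$ with $N=\lceil(1+\varepsilon)\Delta^*b\rceil$. For small $\varepsilon$ and large $b$, this yields
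$$P(S_N>b\mathbf 1)>e^{-\lambda b}.$$
Fix such $N$ and $b$. The strict inequality persists for parameters near $\zeta$.

We have $\sigma\ge e^{S_N}\sigma'$, where $\sigma'$ is a copy of $\sigma$ independent of $(S_N,Z_0)$. Hence $\Pi(x)\ge e^{-\lambda b}\Pi(x-b\mathbf 1)$ for every $x\in\mathbb R^2$. Iteration gives
$$\Pi(x-w\mathbf 1)\le Ce^{\lambda w}\Pi(x),\qquad w\ge0. \tag{S.4}$$

Now replace the fixed values $z_k$ by fresh copies $Z_k'$. For $k\ge1$ we have $a_i(z_k)\le C(1+|z_k|)a_i(Z_k')$, since $a_i\ge\sqrt{\beta_i}$. For $k=0$ we have $z_0\le(1+|z_0|)Z_0'$ on the event $\{Z_0'\ge\mathbf 1\}$, which has positive probability. The left side of (S.1) is therefore at most
$$C\,\Pi\Big(x-\mathbf 1\sum_{k\in J}\log\{C(1+|z_k|)\}\Big).$$
Together with (S.4), this proves (S.1).

For (S.2), the gradient of $y\mapsto EK(e^yZ)$ is $E[K(e^yZ)\ell(Z)]$. It is bounded for $K_0$ and $K_1$, and it is $O(e^{y_1})$ for $K_2$. Choose $\varepsilon\in(0,1/2)$ with $Ea_i^{2\varepsilon}<1$ for both $i$. For every $q\ge1$,
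$$E\big|\log(\sigma_i/\sigma_{i,(m)})\big|^q\le C_q\sum_{k>m}Ee^{2\varepsilon S_{i,k}}\le C_qe^{-cm}.$$
The mean value theorem gives (S.2). For $K_2$ we also use Hölder's inequality and the fact that $\sigma_1$ has a moment of order greater than one.

Finally, $|f_w-f-f\langle\ell,w\rangle|\le C|w|^2\bar f\bar\ell$. Integrating this bound against (S.1) with $J=\{0\}$ gives (S.3). ∎

### S.2 Proof of Proposition 2.1, and the shocks behind a joint extreme

*Part (ii).* Suppose first that $\Lambda(\kappa)\ge0$. Any feasible point with $\Lambda<0$ differs from $\kappa$ and can be increased in some coordinate. So every maximizer has $\Lambda(\theta)=0$, and strict convexity gives uniqueness.

The Kuhn–Tucker conditions give (2.2), except that terms in both $e_1$ and $e_2$ may appear. This can happen only if $\theta=\kappa$. In that case $\nabla\Lambda(\kappa)>0$ by strict convexity, and we increase $\Delta$ until one of the two terms vanishes. The coordinate other than $j$ then shows that $\Delta>0$.

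Suppose next that $\Lambda(\kappa)<0$ and, say, $\theta=\theta^{(1)}$. Then $\partial_2\Lambda(\theta)>0$, and we put $\Delta=x_2/\partial_2\Lambda(\theta)$. Convexity and the optimality of $\theta^{(1)}$ give
$$0\le\langle x-\Delta\nabla\Lambda(\theta),\theta^{(2)}-\theta^{(1)}\rangle=\big(x_1-\Delta\partial_1\Lambda(\theta)\big)(\kappa_1'-\kappa_1).$$
This proves (2.2) with $j=1$.

Define the *profile*
$$\theta(u)=\begin{cases}\theta,&0\le u<\Delta,\\ \kappa_je_j,&\Delta\le u<\Delta+\Delta',\\0,&u\ge\Delta+\Delta'.\end{cases}$$
Then $\Lambda(\theta(u))=0$ for all $u$, and $\varphi=\int_0^\infty(a^{\theta(u)}-1)\,du$.

The profile is determined by $x$ and $\theta$. If $\theta>0$, then $\Delta$ is the largest number with $\Delta\nabla\Lambda(\theta)\le x$, and the remainder determines the second piece. If $\theta=\kappa_ie_i$, the profile equals $\theta$ up to time $x_i/\mu_i$ and vanishes afterwards. This proves (ii).

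Let $\gamma(u)=\int_0^u\nabla\Lambda(\theta(v))\,dv$. By (2.2), $\max\gamma_i\ge x_i$. If $\theta_i>0$, then $\gamma_i$ has a unique maximum at the time $T_i$ when $\theta_i(u)$ drops to zero. To see this, note that $\gamma_i$ rises from $0$ to $x_i$ in at most two linear pieces, the last of which is increasing. After $T_i$ its slope is either $\partial_i\Lambda(0)<0$ or $\partial_i\Lambda(\kappa_je_j)$. The latter is negative by strict convexity, since $\Lambda$ vanishes at both $\kappa_je_j$ and $\kappa_je_j+\theta_ie_i$.

*Part (i).* Let the thresholds satisfy $x/t\to\bar x>0$, with $\theta$ and the profile those of $\bar x$.

For the lower bound, give $Z_k$ the density $a^{\theta(k/((1+\varepsilon)t))}f$. Let $l_j=\lfloor(1+\varepsilon)t(\Delta+\Delta')\rfloor$, and let $l_i=\lfloor(1+\varepsilon)t\Delta\rfloor$ for the other index. By (2.2) and the law of large numbers, $\sqrt{\omega_i}\,e^{S_{i,l_i}}>e^{x_i}$ for both $i$, with probability tending to one. The log likelihood ratio is $(1+\varepsilon)th(\bar x)+o_P(t)$. Since $K(u)\ge1$ for $u>2\cdot\mathbf 1$, we obtain
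$$\Pi(x)\ge e^{-th(\bar x)-o(t)}. \tag{S.5}$$

From now on let $m=\lceil Mt\rceil$, with $M>\Delta+\Delta'$ large. By (S.2) and (S.5), $\Pi_m/\Pi\to1$. When $t\ge c\log n$, we enlarge $M$ so that $\Pi_m/\Pi=1+O(n^{-2})$.

For the upper bound, let $L_i$ be the first maximizer of $S_{i,k}$ over $0\le k\le m$. On the event $\{U>\mathbf 1\}$,
$$\log U_i=S_{i,L_i}-x_i+\log Z_{i,0}+O(\log m). \tag{S.6}$$
Fix $l=(l_1,l_2)$, and let $j$ index its larger coordinate. Let $\theta_{[k]}$ be $\theta^{(j)}$ with coordinate $i$ set to zero when $k>l_i$. Since $\theta_j^{(j)}\le\kappa_j$, every term of $\Lambda_l=\sum_{k=1}^m\Lambda(\theta_{[k]})$ is nonpositive.

Under $P^l$, let the innovations be independent. For $k\ge1$, give $Z_k$ a density proportional to $a^{\theta_{[k]}}f$. Give $Z_0$ a density proportional to $\prod_i|z_i|^{\theta_i^{(j)}}f$.

For some $c>0$ we have $K(u)\le\exp\{(1-c)\langle\theta^{(j)},\log u\rangle\}$ on $\{u>\mathbf 1\}$. For $K_2$ this uses $\theta_1^{(j)}>1$. Hence, for every event $B$,
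$$E[K(U);L=l,B]\le Cm^Ce^{-\langle\theta^{(j)},x\rangle+\Lambda_l}\,E^l\big[e^{-c\langle\theta^{(j)},\log U\rangle};\,U>\mathbf 1,\,L=l,\,B\big]. \tag{S.7}$$
Summing over $l$ gives the upper bound that matches (S.5).

*Part (iii).* The function $h(\cdot,1/\kappa_2)$ is continuous, starts at $1$, and is unbounded. It is convex if $\Lambda(\kappa)\ge0$, and strictly increasing otherwise. So it crosses the level $2$ exactly once, and (iii) follows from (i) by monotonicity. ∎

For the next two lemmas, let $x/t\to\bar x=(\chi,1/\kappa_2)$, and suppose that Assumption 2.2 holds. Define $d\tilde P=K(U)\,dP/\Pi_m(x)$. For $K_0$, the function $\varphi$ is $\varphi_0$.

**Lemma S.2.** If $g$ is bounded and measurable, or if $g=\xi_i$, then in $\tilde P$-probability
$$\max_{N\le m}\Big|\frac1t\sum_{k=1}^Ng(Z_k)-\int_0^{N/t}E\big[g(Z)a(Z)^{\theta(u)}\big]du\Big|\to0.$$

*Proof.* Let $B$ be the event that the maximum exceeds $\varepsilon$, and suppose that $\tilde P(B)\not\to0$. Along a subsequence there are indices $l$ with $\tilde P(B,L=l)\ge c/m^2$. We may assume that $j$ is constant and that $l/t$ converges to some $T'$.

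Comparing (S.7) with (S.5) gives three facts:

* $\langle\theta^{(j)},\bar x\rangle=h(\bar x)$, so that $\theta^{(j)}=\theta$;
* $\Lambda_l=o(t)$;
* the last expectation in (S.7) is at least $e^{-o(t)}$.

Under $P^l$, for every $\varepsilon'>0$, the following events fail with probability exponentially small in $t$:

* all partial sums of $g$ and $\xi$ lie within $\varepsilon't$ of their means, by the Chernoff bound;
* $|Z_0|\le e^{\varepsilon't}$;
* $|Z_{i,0}|\ge e^{-\varepsilon't}$ for each $i$ with $\theta_i>0$.

By (S.6), the limit of $E^lS_{i,l_i}/t$ must therefore equal $\bar x_i$ whenever $\theta_i>0$. A smaller limit would contradict $U>\mathbf 1$. A larger one would make the integrand in (S.7) exponentially small.

Suppose that $\theta>0$. We then have equality in (2.2), with $\Delta=\min_i T_i'$ and $\Delta'=|T_1'-T_2'|$. The relation $\Lambda_l=o(t)$ forces $\Delta'=0$ unless $\theta_j=\kappa_j$. If instead $\theta=\kappa_ie_i$, then $T_i'=\bar x_i/\mu_i$.

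In both cases the tilts $\theta_{[\lceil tu\rceil]}$ converge almost everywhere to the unique profile $\theta(u)$. Thus $P^l(B)$ is exponentially small, which contradicts the third fact. ∎

### S.3 Sensitivities and the shuffled average

**Lemma S.3.** (i) If $\varepsilon=m|\zeta'-\zeta|+|y|$ is sufficiently small, then
$$\frac{\Pi_m(x+y;\zeta')}{\Pi_m(x;\zeta)}=1+t\langle E\partial_\zeta\varphi+o(1),\zeta'-\zeta\rangle-\langle\theta+o(1),y\rangle+O(\varepsilon^2). \tag{S.8}$$
The $o(1)$ terms do not depend on $y$ or $\zeta'$.

(ii) The centered functions
$$\varphi_t(z)=\frac1t\sum_{k=0}^m\Big\{\frac{E[K(U)\mid Z_k=z]}{\Pi_m}-1\Big\}$$
are bounded in absolute value by $C\psi$ and converge to $\varphi$ in $L^r(f)$. This remains true if they are computed at $(x+y,\zeta')$ with $\varepsilon\to0$.

*Proof.* (i) The first two derivatives of $\xi$ with respect to $\zeta$ are bounded. So those of $\log\sigma_{(m)}$ are $O(m)$ and $O(m^2)$, respectively. By (S.3), it suffices to prove
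$$\tilde E\ell_i(Z_0)\to\theta_i,\qquad \frac1t\sum_i\tilde E\big[\ell_i(Z_0)\,\partial_\zeta\log\sigma_{i,(m)}\big]\to E\partial_\zeta\varphi. \tag{S.9}$$
By (S.1), each $Z_k$ has density at most $2\psi f$ under $\tilde P$. The variables $\ell(Z_k)$ are therefore uniformly integrable.

Let $W_{i,k}=e^{2S_{i,k}}/\sum_{l\le m}e^{2S_{i,l}}$ and $b_i(z)=\alpha_iz_i^2/a_i(z)^2$. Take $N=\lfloor\varepsilon't\rfloor$ with $\varepsilon'>0$ small and fixed. Multiply $Z_{i,1},\dots,Z_{i,N}$ by $e^w$, and differentiate $\Pi_m$ at $w=0$. Doing this once through the densities and once through (S.3) gives
$$\tilde E\sum_{k=1}^N\ell_i(Z_k)=\tilde E\Big[\ell_i(Z_0)\sum_{k=0}^mW_{i,k}\sum_{l=1}^{k\wedge N}b_i(Z_l)\Big]. \tag{S.10}$$

By Lemma S.2 and uniform integrability, the left side divided by $N$ tends to $E[a^\theta\ell_i]$. Differentiating $Ea(e^wZ)^\theta$ shows that this equals $\theta_iE[a^\theta b_i]$.

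Since $\max\gamma_i\ge\bar x_i>0$, Lemma S.2 shows that the weights $W_{i,k}$ concentrate on $k>N$. So the double sum in (S.10), divided by $N$, is bounded and tends in probability to $E[a^\theta b_i]>0$. This proves the first limit in (S.9).

For the second limit, write
$$\partial_\zeta\log\sigma_{i,(m)}=O(1)+\sum_kW_{i,k}\sum_{l=1}^k\partial_\zeta\xi_i(Z_l).$$
If $\theta_i>0$, the weights concentrate near $k=tT_i$, because $T_i$ is the unique maximizer of $\gamma_i$. Hence the $i$th term in (S.9) tends to
$$\theta_i\int_0^{T_i}E\big[a^{\theta(u)}\partial_\zeta\xi_i\big]\,du.$$
If $\theta_i=0$, monotonicity of the kernel gives $E[K(U)\ell_i(Z_0)\mid Z_1,\dots,Z_m]\ge0$. The $i$th term is then bounded in absolute value by $C\tilde E\ell_i(Z_0)$, which tends to zero. The limits add up to $E\partial_\zeta\varphi$.

(ii) The bound follows from (S.1), which also shows that the term $k=0$ is negligible. The sum of the other terms is nondecreasing in $|z_1|$ and in $|z_2|$.

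By Lemma S.2, $E[g\varphi_t]\to E[g\varphi]$ for every bounded $g$. Take for $g$ the indicators of small boxes on either side of a point off the axes. Since $f>0$ and $\varphi$ is continuous, this gives convergence at that point. Dominated convergence then gives convergence in $L^r$.

At $(x+y,\zeta')$, each conditional expectation lies between its values at $(x\pm C\varepsilon\mathbf 1,\zeta)$. By (i), the normalizing constants are asymptotically equal. The last assertion follows. ∎

Let $\rho_n=t\,n^{1/r-1}\to0$. Given $n$ innovation pairs, let $\hat\Pi(x)$ be the average of $K(e^{-x}\sigma^*Z_0^*)$ over all their orderings.

**Lemma S.4.** Suppose that the pairs $Z_1,\dots,Z_n$ are independent with density $f$. At any deterministic $(x+y,\zeta')$ with $\varepsilon\to0$,
$$\frac{\hat\Pi}{\Pi_m}=1+\frac tn\sum_{s=1}^n\varphi_t(Z_s)+O_P(\rho_n^2).$$
The middle term has $L^r$ norm at most $C\rho_n$. If $r<2$, it is $o_P(\rho_n)$.

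*Proof.* Truncating the shuffled recursion at $m$ steps lowers $\hat\Pi$. By (S.2), the mean of this decrease is $O(\Pi_m/n^2)$. So we may truncate.

Write the Hoeffding decomposition of $K(U)$ as $\sum_{J\subset\{0,\dots,m\}}K_J$. Each $K_J$ is an alternating sum of $2^{|J|}$ conditional expectations. By (S.1),
$$\|K_J\|_r\le C^{|J|}\Pi_m.$$
Averaging $K_J$ over orderings gives a completely degenerate U-statistic of order $j=|J|$.

For martingale differences and $1\le r\le2$, von Bahr and Esseen (1965) show that $E|\sum M_s|^r\le2\sum E|M_s|^r$. Apply this to the largest index, then to the next largest, and so on. The U-statistic has $L^r$ norm at most $2^j\binom nj^{1/r-1}\|K_J\|_r$.

Relative to $\Pi_m$, all terms of order $j$ together have norm at most
$$\binom{m+1}jC^j\binom nj^{1/r-1}\le\frac{(Cm)^j}{j!}\Big(\frac jn\Big)^{j(1-1/r)}\le(C'\rho_n)^j.$$
The terms with $j=1$ form the middle term of the statement. The terms with $j\ge2$ sum to $O(\rho_n^2)$.

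If $r<2$, then $\psi\in L^{r'}$ for some $r'\in(r,2]$. Applying the same inequality with $r'$ proves the last assertion. ∎

### S.4 Proofs of Theorems 2.1 and 2.2

From here on, $Z_s$ again denotes the innovations of the observed process.

**Lemma S.5.** Let $P$ and $Q$ agree on an initial $\sigma$-field. Suppose that the conditional law of $R_s$ given the past is that of $\sigma_sZ$ under $P$, and that of $e^{w_s}\sigma_sZ$ under $Q$, where $w_s$ is predictable. Suppose also that $\max_s|w_s|=o_P(1)$ and $\sum_s|w_s|^2=O_P(1)$ under $P$. Then $Q(A_n)\to0$ implies $P(A_n)\to0$.

*Proof.* With probability tending to one, Taylor's formula gives
$$\log\frac{dP}{dQ}=-\sum_s\langle w_s,\ell(Z_s)\rangle+O\Big(\sum_s|w_s|^2\bar\ell(Z_s)\Big).$$
The first sum is a martingale with predictable variation $O_P(1)$. The second has compensator $O_P(1)$. By stopping, both sums are $O_P(1)$. Now use $P(A_n)\le P(dP/dQ>C)+CQ(A_n)$. ∎

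Take $r=2$ for Theorem 2.1. Let $x=(\log\mathrm{CoVaR}(p),\log\mathrm{VaR}(p))$, so that $x/t\to(\chi,1/\kappa_2)$.

*Step 1: deterministic parameters.* Put $\zeta'=\zeta+u'/\sqrt n$ and $\zeta''=\zeta+u''/\sqrt n$. Let $\hat\Pi(y,u',u'')$ be the shuffled average at threshold $x+\rho_ny$. It uses $\zeta'$ in the recursion and the residuals $Z_s''=R_s/\sigma_s(\zeta'')$ from the filter (2.3). Then
$$Z_s''=e^{-w_s}Z_s,\qquad w_s=\log\{\sigma_s(\zeta'')/\sigma_s(\zeta)\}.$$

Near $\zeta$, the first two derivatives of $\log\sigma_s(\cdot)$ are bounded by a stationary variable with all moments finite. This standard fact (Francq and Zakoïan, 2004) follows from the bound
$$\beta_i^kR_{i,s-1-k}^2/\sigma_{i,s}^2\le C(\beta_i^kR_{i,s-1-k}^2)^\varepsilon,\qquad 0<\varepsilon<1.$$

Lemma S.5 therefore applies to the law $Q$ that agrees with $P$ up to time $0$ and makes $Z_1'',\dots,Z_n''$ independent with density $f$. Apply Lemmas S.3 and S.4 under $Q$, and transfer the conclusion to $P$. For $r<2$ this gives
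$$\rho_n^{-1}\log\frac{\hat\Pi(y,u',u'')}{\Pi(x)}=-\langle\theta,y\rangle+o_P(1). \tag{S.11}$$
For $r=2$, the right side has the additional terms
$$\langle E\partial_\zeta\varphi,u'\rangle+n^{-1/2}\sum_s\varphi(Z_s'').$$

Let $g$ be a centered function that differs by a constant from a compactly supported $C^2$ function. Taylor's formula, the ergodic theorem, and the identity $\int z_i\partial_ig\,f=E[g\ell_i]$ give
$$\frac1{\sqrt n}\sum_sg(Z_s'')=\frac1{\sqrt n}\sum_sg(Z_s)-\langle\bar D^\top E[g\ell],u''\rangle+o_P(1). \tag{S.12}$$
When $r=2$, such functions approximate $\varphi$ in $L^2(f)$. The approximation error on the left is small in $L^2(Q)$, and hence small in $P$-probability by the last inequality in the proof of Lemma S.5. The error on the right is small in $L^2(P)$. So (S.12) also holds for $g=\varphi$.

*Step 2: estimated parameters.* The filter (2.3) is increasing in every parameter. Consequently $\hat\Pi(y,u',u'')$ is nondecreasing in $u'$ and nonincreasing in $y$ and $u''$.

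After subtracting $n^{-1/2}\sum_s\varphi(Z_s)$ when $r=2$, the limits in Step 1 are linear in $(y,u',u'')$. Monotonicity and a finite grid show that the convergence is uniform on compact sets. We may therefore substitute $u'=u''=\sqrt n(\hat\zeta-\zeta)$.

The initial value of the filter changes each residual by a factor $1+O_P(n^{-3})$, uniformly over $1\le s\le n$. It thus changes every shuffled loss by a factor $1+O_P(n^{-2})$. By monotonicity, this amounts to an $o_P(1)$ change in $y$.

For the actual estimator we conclude that, uniformly for bounded $y$,
$$\log\frac{\hat\Pi(x+\rho_ny)}{\Pi(x)}=\rho_n\big\{\Xi_n(\varphi)-\langle\theta,y\rangle+o_P(1)\big\}. \tag{S.13}$$
Here and below, $\Xi_n$ is replaced by zero when $r<2$.

*Step 3: inversion.* Write $(\log\widehat{\mathrm{CoVaR}},\log\widehat{\mathrm{VaR}})=x+\rho_n\hat y$. For $K_0$ we have $\Pi(x)=p$, so (S.13) and monotonicity give
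$$\hat y_2=\Xi_n(\varphi_0)/\kappa_2+o_P(1).$$
For $K_1$ we have $\Pi(x)=p^2$ and $\theta_1>0$. Hence
$$\hat y_1=\{\Xi_n(\varphi)-\theta_2\hat y_2\}/\theta_1+o_P(1)=\Xi_n(\Psi)+o_P(1).$$
This proves the CoVaR assertions of both theorems.

For $K_2$, relation (S.13) holds with the same $\theta$ and $\varphi$ as for $K_1$. Thus $\hat\Pi(x+\rho_n\hat y)/\Pi(x)=1+o_P(\rho_n)$. The CoES assertions follow from
$$\frac{\mathrm{CoES}(p)}{\mathrm{CoVaR}(p)}=1+\frac{\Pi(x)}{p^2},\qquad \frac{\widehat{\mathrm{CoES}}}{\widehat{\mathrm{CoVaR}}}=1+\frac{\hat\Pi(x+\rho_n\hat y)}{p^2}.$$

*Step 4: normality.* Let $\zeta_i=(\omega_i,\alpha_i,\beta_i)$ and $d_{i,s}=\partial_{\zeta_i}\log\sigma_{i,s}^2$. Take the quasi-likelihood estimator over a compact set with $\omega_i>0$ and $\beta_i<1$ that contains $\zeta_i$ in its interior. Under the stated moment conditions, Francq and Zakoïan (2004, Theorem 2.2 and its proof) give
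$$\sqrt n(\hat\zeta_i-\zeta_i)=(Ed_{i,s}d_{i,s}^\top)^{-1}\frac1{\sqrt n}\sum_sd_{i,s}(Z_{i,s}^2-1)+o_P(1).$$
Up to $o_P(1)$, $\Xi_n(\Psi)$ is therefore a normalized sum of stationary, ergodic, square-integrable martingale differences. It is asymptotically normal.

Conditioning on the past shows that $v^2$ is at least the squared $L^2(f)$ distance from $\Psi$ to the span of $z_1^2-1$ and $z_2^2-1$. If $\theta_2>0$, then $\Psi$ is not a sum of functions of one coordinate each, so this distance is positive. If $\theta_2=0$, then $\Psi$ is a positive multiple of $a_1^{\kappa_1}-1$, which lies in the span only when $\kappa_1=2$. ∎

### S.5 Proof of Theorem 2.3

Obtain $\zeta_n$ by increasing $\alpha_1$ by $\delta_n=\varepsilon\min(n^{-1/2},t^{-1})$, where $\varepsilon>0$ is small and fixed. This leaves $\mathrm{VaR}(p)$ unchanged.

Since $\theta_1>0$, we have $G=E\partial_{\alpha_1}\varphi>0$. Apply (S.8) for $K_1$ with $y=Gt\delta_ne_1/(2\theta_1)$. The ratio there is at least $1+Gt\delta_n/4$ for large $n$, and the truncation error is negligible by comparison. Hence
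$$\log\frac{\mathrm{CoVaR}_{\zeta_n}(p)}{\mathrm{CoVaR}_\zeta(p)}\ge\frac{Gt\delta_n}{2\theta_1}. \tag{S.14}$$

Construct the two stationary initial volatilities from the same past innovations, and include both in the initial $\sigma$-field. The difference $\varepsilon_n$ of their squares tends to zero in probability. Along any observed path, the two log volatilities after $k$ steps differ by at most $C\delta_n+C\beta_1^k\varepsilon_n$. So Lemma S.5 applies with $Q=P_{\zeta_n}$.

Choose $c$ so that the tolerance in the theorem is less than half the right side of (S.14). Let $A_n$ be the event that $\tilde c_n$ is within this tolerance of $\mathrm{CoVaR}_\zeta(p)$. If both error probabilities tended to zero along a subsequence, then $P_\zeta(A_n)\to1$ and $P_{\zeta_n}(A_n)\to0$ along it. This contradicts Lemma S.5. ∎

### S.6 Proof of Theorem 2.4

We return to the notation of Section S.1. Put
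$$H=n^{1/(2\nu_0)},\qquad \varepsilon=n^{-1/2}H^{-3\kappa_1/4}.$$
Obtain $f_n$ by multiplying the first coordinate of $Z$ by $H$ with probability $\varepsilon$. Then $f_n=(1+g_n)f$, where
$$\|g_n\|_\infty\le C\varepsilon H^{\nu_0}=CH^{-3\kappa_1/4}.$$
Under both laws $X$ and $Y$ are independent, and the law of $Y$ is the same. Thus $\mathrm{CoVaR}(p)$ is the $(1-p)$-quantile of $X$.

Under $f$, both $P(\sigma_1>u)$ and $P(X>u)$ are asymptotic to positive multiples of $u^{-\kappa_1}$. This is the Kesten–Goldie theorem (Goldie, 1991) combined with Breiman's (1965) lemma. It follows that the density $q$ of $X$ satisfies $q(u)\ge c(1+|u|)^{-\kappa_1-1}$.

Multiplying one innovation by $H$ multiplies the scale of $X$ by a factor in $[1,H]$. For a Student law with density $f_1$, the quantity $uf_1(u)$ is at most a constant times the tail probability at $u>0$. The resulting density $\tilde q$ is therefore bounded and satisfies $|u|\tilde q(u)\le CP(HX>|u|)$. Hence
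$$\tilde q\le CH^{\kappa_1}q. \tag{S.15}$$

*Part (i).* Let $q_k$ be the density of $X$ when $Z_0,\dots,Z_{k-1}$ have density $f_n$ and the other innovations have density $f$. Let $q_k'$ be the density obtained by also multiplying $Z_{1,k}$ by $H$. Then
$$q_{k+1}-q_k=\varepsilon(q_k'-q_k).$$
By (S.15),
$$|q_k'-q_k|\le C(1+\|g_n\|_\infty)^kH^{\kappa_1}q.$$

For $k\ge1$, the multiplication changes $\sigma_1^2$ by at most $H^2\omega_1\sum_{l\ge k}e^{2S_{1,l}}$. Rescaling $Z_0$ by $e^w$ moves its law by $O(|w|)$ in total variation. Taking a small fractional moment therefore gives
$$\|q_k'-q_k\|_1\le C\min(1,He^{-ck}).$$
The same coupling shows that $q_k$ converges in $L^1$ to the stationary density $q_\infty$ under $f_n$.

For any function $d$ we have $\int d^2/q\le\|d/q\|_\infty\|d\|_1$. Minkowski's inequality now yields
$$\Big(\int\frac{(q_\infty-q)^2}q\Big)^{1/2}\le C\varepsilon H^{\kappa_1/2}\log H=o(n^{-1/2}).$$
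So the chi-square distance between the two samples of size $n$ tends to zero, which proves (i).

*Part (ii).* Multiplying an innovation by $H$ can only increase $|X|$. Keeping only the possible multiplication of $Z_{1,0}$ gives, for $u\ge H$,
$$P_{f_n}(X>u)\ge(1-\varepsilon)P_f(X>u)+\varepsilon P_f(HX>u)\ge(1+c\varepsilon H^{\kappa_1})P_f(X>u).$$
The quantile of interest is of order $n^{1/\kappa_1}\gg H$, and $uq(u)\le CP_f(X>u)$. Its logarithm therefore increases by at least $c\varepsilon H^{\kappa_1}=c\,n^{-1/2+\kappa_1/(8\nu_0)}$.

*Part (iii).* Under $f$ the claim follows from Theorem 2.1. For $f_n$, note that $f_n/f\to1$ uniformly. For $|w|\le\delta$, the first two $w$-derivatives of $(f_n)_w$ are bounded by $Cf$. Hence Lemma S.1 and the norm bounds of Lemma S.4 hold under $f_n$, with $r=2$ and with constants independent of $n$.

Expand $\prod_{k\le m}(1+g_n(Z_k))$ and apply (S.1). For thresholds within a bounded distance of $x$, this shows that passing from $f$ to $f_n$ changes $\Pi_m$ by a relative amount at most
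$$2\big\{(1+E[|g_n|\psi])^{m+1}-1\big\}=O(t\varepsilon H^\lambda)=o(1).$$
The true log thresholds thus move by $o(1)$.

Under both laws, the second derivatives of $\Pi_m$ in the threshold are $O(\Pi_m)$. Since the two functions are asymptotically equal on bounded sets, their logarithmic slopes have the same limits. These are $-\kappa_2e_2$ for $K_0$ and $-\theta$ for $K_1$.

By Lemma S.4, the relative error of $\hat\Pi$ at each such threshold has mean absolute value at most $Ct/\sqrt n$. The initial value of the filter is negligible, as in Step 2. The monotone inversion of Step 3 now gives the error $O_P(t/\sqrt n)$. ∎

## References

Barone-Adesi, G., Giannopoulos, K. and Vosper, L. (1999). VaR without correlations for portfolios of derivative securities. *J. Futures Markets* 19.

Berkes, I., Horváth, L. and Kokoszka, P. (2003). Estimation of the maximal moment exponent of a GARCH(1,1) sequence. *Econometric Theory* 19.

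Bollerslev, T. (1990). Modelling the coherence in short-run nominal exchange rates: a multivariate generalized ARCH model. *Rev. Econ. Statist.* 72.

Breiman, L. (1965). On some limit theorems similar to the arc-sin law. *Theory Probab. Appl.* 10.

Csiszár, I. (1984). Sanov property, generalized I-projection and a conditional limit theorem. *Ann. Probab.* 12.

Damek, E. and Mentemeier, S. (2025). Hidden regular variation for stochastic recursions with diagonal matrices. arXiv:2510.23130.

Dębicki, K., Ji, L. and Rolski, T. (2020). Exact asymptotics of component-wise extrema of two-dimensional Brownian motion. arXiv:2003.02954.

Drost, F. C. and Klaassen, C. A. J. (1997). Efficient estimation in semiparametric GARCH models. *J. Econometrics* 81.

Francq, C. and Zakoïan, J.-M. (2004). Maximum likelihood estimation of pure GARCH and ARMA-GARCH processes. *Bernoulli* 10.

Frees, E. W. (1986). Nonparametric estimation of the probability of ruin. *ASTIN Bulletin* 16.

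Girardi, G. and Ergün, A. T. (2013). Systemic risk measurement: multivariate GARCH estimation of CoVaR. *J. Banking Finance* 37.

Goldie, C. M. (1991). Implicit renewal theory and tails of solutions of random equations. *Ann. Appl. Probab.* 1.

Ibragimov, R. and Müller, U. K. (2010). t-statistic based correlation and heterogeneity robust inference. *J. Bus. Econ. Statist.* 28.

Ledford, A. W. and Tawn, J. A. (1996). Statistics for near independence in multivariate extreme values. *Biometrika* 83.

Mentemeier, S. and Wintenberger, O. (2022). Asymptotic independence ex machina: extreme value theory for the diagonal SRE model. *J. Time Series Anal.* 43.

Nolde, N., Zhou, C. and Zhou, M. (2022). An extreme value approach to CoVaR estimation. arXiv:2201.00892.

Schick, A. and Wefelmeyer, W. (2004). Estimating invariant laws of linear processes by U-statistics. *Ann. Statist.* 32.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the rth absolute moment of a sum of random variables, 1 ≤ r ≤ 2. *Ann. Math. Statist.* 36.

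Wang, Z., Liu, Y. and Li, D. (2026). CoVaR under asymptotic independence. arXiv:2602.10484.

Zhong, Q. (2026). Estimations of extreme CoVaR and CoES under asymptotic independence. arXiv:2601.12031.
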